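\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[shortlabels]{enumitem}

\newcommand{\R}{\mathbb R}
\newcommand{\diag}{\operatorname{diag}}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}[Theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}
\newtheorem{Example}{Example}

\title{The Stable Subspace of a Uniformly Stable\\
Difference-Algebraic System: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $k$-compound of a linear system governs the volumes spanned by $k$ of its
solutions. Ofir and Margaliot proved that if a linear time-varying
difference-algebraic system is uniformly stable, and all the solutions of its
$k$-compound converge to zero, then its decaying solutions form a subspace of
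codimension less than~$k$ in the space of all solutions. Here, we derive this
theorem from one comparison of two norms on~$\R^k$. The proof needs no
subsequence, no limit matrix, and no formula for the rank of a compound. As an
application, we show that if the system is uniformly stable and the codimension
is~$m\geq1$, then every decaying solution decays at exactly the rate of an
associated solution of the $(m+1)$-compound.
\end{abstract}

\section{Introduction}

Compound matrices make it possible to deduce properties of individual
trajectories from the evolution of volumes (see, e.g.,
\citealp{Muldowney1990,Wu2022}). A basic instance is that a uniformly stable
linear system can shrink all $k$-dimensional volumes to zero only if it has many
solutions that converge to zero.

Here, we give a short proof of this fact for the difference-algebraic
equation~(DAE)
\begin{equation}\label{eq:dae}
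  B(j+1)x(j+1)=A(j)x(j),\quad j=0,1,\dots,
\end{equation}
where the matrices $A(j),B(j)\in\R^{n\times n}$ may be singular. In this setting
the result is the main theorem of \citet[Thm.~9]{Ofir2021}.

The idea is as follows. Take $k$ solutions such that no non-trivial linear
combination of them decays. The eventual size of a combination is then a norm on
its coefficients. By uniform stability, a combination is never much smaller than
its eventual size. Hence the volume spanned by the $k$ solutions stays bounded
away from zero.

The theorem has a long history. For ODEs, the case $k=n$ was studied by
\citet{Hartman1948}, \citet{Coppel1965}, and \citet{Macki1970}, and the general
case is due to \citet{Muldowney1981,Muldowney1990} (see also
\citealp[Prop.~3]{Wu2022}). For difference equations with $k=n$, see
\citet{Peil1994} and \citet{Hatvani2006}. \citet{Ofir2021}, following Muldowney,
find a decaying solution in the kernel of a subsequential limit of solution
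matrices. Our proof instead combines two other known ideas. The first is to argue
that the absence of decaying solutions forces a lower bound on a volume. For
$k=n$ this is the phase volume method (see, e.g., \citealp{Karsai2000}), and we
claim no novelty for that case. The second is to regard the eventual size of a
trajectory as a seminorm, a standard device in the stability theory of bounded
semigroups \citep{Lyubich1988}. Our contribution is to show that together they
give the full theorem, for every~$k$, in a few lines.

Section~\ref{sec:prelim} collects the definitions. Section~\ref{sec:main} proves
the theorem and compares the proof with the earlier one. Section~\ref{sec:rate}
uses the same inequality to determine the rate of convergence.

Throughout, $|\cdot|$ [$\|\cdot\|$] is the Euclidean vector [induced matrix] norm,
$X^T$ is the transpose of~$X$, and $I_n$ is the identity matrix of order~$n$.

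\section{Preliminaries}\label{sec:prelim}

We rely on three textbook facts (see, e.g., \citealp{Horn2013}): any two norms
on~$\R^k$ are equivalent; the eigenvalues of a real symmetric matrix are real, and
their product is its determinant; and the Cauchy-Binet theorem, recalled next.

\subsection{Multiplicative compounds}

The \emph{$k$-multiplicative compound} $X^{(k)}$ of a matrix $X$ is the matrix of
its $k\times k$ minors, in lexicographic order. By the Cauchy-Binet theorem,
\begin{equation}\label{eq:cb}
  (YX)^{(k)}=Y^{(k)}X^{(k)}
\end{equation}
for $Y\in\R^{p\times n}$, $X\in\R^{n\times q}$, and $1\le k\le\min\{p,n,q\}$. If
$X$ has $k$ columns then $X^{(k)}$ is a column vector, and taking $Y=X^T$ gives
\begin{equation}\label{eq:gram}
  |X^{(k)}|^2=\det(X^TX).
\end{equation}
Geometrically, $|X^{(k)}|$ is the volume of the parallelotope spanned by the
columns of~$X$.

\subsection{Difference-algebraic equations and their compounds}

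A \emph{solution from time $j_0$} is a sequence $x(j_0),x(j_0+1),\dots$ that
satisfies~\eqref{eq:dae} for all $j\ge j_0$. The values $x(j_0)$ of these
solutions form the subspace $\mathcal V(j_0)\subseteq\R^n$ of \emph{consistent}
initial conditions. The DAE is \emph{tractable} if every solution is determined by
its initial condition.

The DAE is \emph{uniformly stable} if for every $\epsilon>0$ there is a $\delta>0$
such that a solution that starts, at any time, with norm less than $\delta$ has
norm less than $\epsilon$ from then on. Taking $\epsilon=1$ and rescaling the
solution gives the familiar form of this property: with $M:=1/\delta$, every
solution from time $j_0$ satisfies
\begin{equation}\label{eq:us}
  |x(i)|\le M|x(j)|\quad\text{for all } i\ge j\ge j_0.
\end{equation}
(Apply the definition at time $j$ to $\delta x/\rho$, and let
$\rho\downarrow|x(j)|$.) Applying~\eqref{eq:us} to the difference of two solutions
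shows that a uniformly stable DAE is tractable, so we do not assume tractability
separately.

\begin{Definition}[\citealp{Ofir2021}]
For $k\in\{1,\dots,n\}$, the \emph{$k$-compound} of~\eqref{eq:dae} is the DAE
\begin{equation}\label{eq:comp}
  B^{(k)}(j+1)y(j+1)=A^{(k)}(j)y(j),\qquad y(j)\in\R^{\binom nk}.
\end{equation}
\end{Definition}

The DAE~\eqref{eq:comp} is not assumed to be tractable.

\section{The set of stable initial conditions}\label{sec:main}

Fix an initial time $j_0$. From here on, solutions of~\eqref{eq:dae}
and~\eqref{eq:comp} are solutions from time~$j_0$. Let
$d:=\dim\mathcal V(j_0)$, and let $\mathcal S\subseteq\mathcal V(j_0)$ be the
subspace of initial conditions of the solutions of~\eqref{eq:dae} that converge to
zero.

\begin{Theorem}[{\citealp[Thm.~9]{Ofir2021}}]\label{thm:main}
Let~\eqref{eq:dae} be uniformly stable, and let $k\in\{1,\dots,d\}$. Then the
first of the following assertions implies the second.
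\begin{enumerate}[(a)]
\item\label{it:a} All the solutions of the $k$-compound~\eqref{eq:comp} converge
to zero.
\item\label{it:b} There is a subspace $\mathcal X\subseteq\mathcal V(j_0)$ of
dimension $d-k+1$ such that every solution of~\eqref{eq:dae} with
$x(j_0)\in\mathcal X$ converges to zero.
\end{enumerate}
\end{Theorem}

\begin{proof}
Suppose that~\ref{it:b} fails, that is, $\dim\mathcal S\le d-k$. Let the columns
of $X(j)\in\R^{n\times k}$ be $k$ solutions whose initial conditions are linearly
independent modulo~$\mathcal S$. The solution $X(\cdot)c$ is bounded, and it
converges to zero only for $c=0$, so $c\mapsto\limsup_{i\to\infty}|X(i)c|$ is a
norm on~$\R^k$. By the equivalence of norms and~\eqref{eq:us}, there is a
$\gamma>0$ such that
\begin{equation}\label{eq:key}
  \gamma|c|\;\le\;\limsup_{i\to\infty}|X(i)c|\;\le\;M|X(j)c|
  \qquad\text{for all } c\in\R^k,\ j\ge j_0 .
\end{equation}
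Thus every eigenvalue of $X^T(j)X(j)$ is at least $(\gamma/M)^2$,
and~\eqref{eq:gram} gives $|X^{(k)}(j)|\ge(\gamma/M)^k$ for all $j\ge j_0$.
Applying~\eqref{eq:cb} to $B(j+1)X(j+1)=A(j)X(j)$ shows that $X^{(k)}$
solves~\eqref{eq:comp}, so~\ref{it:a} fails.
\end{proof}

Note that the lower bound holds at every time. Hence~\ref{it:b} already follows if
no solution of~\eqref{eq:comp} is bounded away from zero.

\begin{Remark}
The proof of \citet{Ofir2021} also uses a dimension count and the fact that
$X^{(k)}$ solves~\eqref{eq:comp}. In addition, it
\begin{enumerate}[(i),nosep]
\item extracts times $j_i$ along which $X(j_i)$ converges to a matrix $P$;
\item passes to the limit in the minors to get $P^{(k)}=0$;
\item finds $c\ne0$ with $Pc=0$ from a formula for the rank of a compound, which
is derived from the singular value decomposition;
\item uses uniform stability to extend the convergence of $X(j)c$ from the times
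$j_i$ to all times.
\end{enumerate}
Step~(iii) can be shortened by characterizing rank through minors, but the passage
to a subsequence and back is inherent in that approach. Above, the four steps are
replaced by~\eqref{eq:key} and the resulting bound on a determinant. The earlier
proof is not long either. The gain is that a single estimate, valid at all times,
takes the place of a limiting construction. Compactness enters only through the
equivalence of norms.
\end{Remark}

The right inequality in~\eqref{eq:key} comes from uniform stability, and the left
one depends on the completeness of~$\R$. The next two examples show that no proof
can dispense with either ingredient. In both, $n=k=2$, $j_0=0$, and
$B(j)\equiv I_2$, so~\eqref{eq:comp} is $y(j+1)=\det(A(j))y(j)$.

\begin{Example}
Let $X(j):=\diag(1,\frac1{j+1})$ for even $j$, and $X(j):=\diag(\frac1{j+1},1)$
for odd $j$, and let $A(j):=X(j+1)X^{-1}(j)$. Every solution $X(j)c$ is bounded,
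and~\ref{it:a} holds, as $y(j)=y(0)/(j+1)$. However,
$\limsup_{i\to\infty}|X(i)c|=\max\{|c_1|,|c_2|\}$, so~\ref{it:b} fails. Thus,
uniform stability cannot be relaxed to boundedness of the solutions.
\end{Example}

\begin{Example}
Write $\sqrt2=\sum_{j\ge0}a_j2^{-j}$, with $a_j\in\{0,1\}$, and let
$A(j):=\begin{bmatrix}1&a_j\\0&1/2\end{bmatrix}$. The system is uniformly stable,
as $|x_1|+2|x_2|$ does not increase along solutions, and~\ref{it:a} holds, as
$\det(A(j))=1/2$. The solution with $x(0)=c$ converges to
$\begin{bmatrix}c_1+\sqrt2\,c_2&0\end{bmatrix}^T$. Thus, $\mathcal S$ contains no
non-zero rational vector although every $A(j)$ is rational, and
Thm.~\ref{thm:main} is false over~$\mathbb Q$.
\end{Example}

\section{An application: the rate of convergence of stable solutions}
\label{sec:rate}

Thm.~\ref{thm:main} does not say how fast the stable solutions converge.
Since~\eqref{eq:key} holds at every time, it answers this question as well.

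\begin{Proposition}\label{prop:rate}
Let~\eqref{eq:dae} be uniformly stable, and suppose that $m:=d-\dim\mathcal S$
satisfies $1\le m<d$. Let the columns of $X(j)\in\R^{n\times m}$ be solutions
whose initial conditions are linearly independent modulo~$\mathcal S$. Then there
are $C_1,C_2>0$ such that, for every solution $x$ with $x(j_0)\in\mathcal S$, the
solution $y(j):=\begin{bmatrix}X(j)&x(j)\end{bmatrix}^{(m+1)}$ of the
$(m+1)$-compound satisfies
\[
  C_1|x(j)|\le|y(j)|\le C_2|x(j)|\quad\text{for all } j\ge j_0 .
\]
\end{Proposition}

\begin{proof}
Take $\gamma$ as in~\eqref{eq:key} with $k=m$, and let $\eta:=\gamma/M$ and
$K:=\sup_j\|X(j)\|<\infty$. The eigenvalues of $X^T(j)X(j)$ lie in $[\eta^2,K^2]$,
so $\eta^m\le|X^{(m)}(j)|\le K^m$.

Fix $j$, and write $x(j)=X(j)c+h$, with $h$ orthogonal to the columns of~$X(j)$.
Replacing the column $x(j)$ by $h$ does not change $y(j)$, so~\eqref{eq:gram}
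gives $|y(j)|=|X^{(m)}(j)|\,|h|$. The solution $x(\cdot)-X(\cdot)c$ equals $h$ at
time~$j$, and $x$ converges to zero, so~\eqref{eq:key} and~\eqref{eq:us} yield
\[
  \gamma|c|\le\limsup_{i\to\infty}|X(i)c|
  =\limsup_{i\to\infty}|x(i)-X(i)c|\le M|h| .
\]
Hence $|h|\le|x(j)|\le K|c|+|h|\le(1+K/\eta)|h|$, and we may take
$C_1:=\eta^m/(1+K/\eta)$ and $C_2:=K^m$.
\end{proof}

The next example finds the rate without computing the stable subspace.

\begin{Example}
Consider a population that migrates between two sites. Let $x_1,x_2$ be the
populations at the sites, and let $x_3$ be their sum. This
gives~\eqref{eq:dae} with $j_0=0$,
\[
  B(j)\equiv\diag(1,1,0),\quad\text{and}\quad
  A(j)=\begin{bmatrix}f_{11}(j)&f_{12}(j)&0\\ f_{21}(j)&f_{22}(j)&0\\
  1&1&-1\end{bmatrix},
\]
so $d=2$. Assume that the $2\times2$ matrix $F(j):=(f_{pq}(j))$ is non-negative
and invertible, and that its column sums lie in $[1-\mu_j,1]$, where the
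mortalities $\mu_j\in[0,1)$ are summable. Assume also that
$D(j):=\prod_{i<j}\det(F(i))$ converges to zero.

The DAE is uniformly stable, as $|x_1|+|x_2|$ does not increase and
bounds~$|x_3|$. Its $2$-compound is
\[
  y_1(j+1)=\det(F(j))\,y_1(j),\qquad
  0=F(j)\begin{bmatrix}y_1(j)-y_2(j)\\-y_1(j)-y_3(j)\end{bmatrix},
\]
so $y(j)=D(j)y(0)$, and Thm.~\ref{thm:main} gives $\dim\mathcal S\ge1$. The
solution with $x(0)=\begin{bmatrix}1&0&1\end{bmatrix}^T$ satisfies
$x_3(j)\ge\prod_{i\ge0}(1-\mu_i)>0$, so $\dim\mathcal S=m=1$. By
Prop.~\ref{prop:rate}, for every non-zero decaying solution the ratio
$|x(j)|/|D(j)|$ stays between two positive constants.
\end{Example}

\section{Conclusion}

For a uniformly stable linear DAE, the eventual size of a solution is a norm on
any complement of the stable subspace, and it is at most a constant times the size
of the solution at any given time. This observation and the Cauchy-Binet theorem
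prove the stable subspace theorem of Ofir and Margaliot. When the stable subspace
has codimension $m\ge1$, they also express the rate of convergence in terms of the
$(m+1)$-compound.

The derivation of~\eqref{eq:key} uses only linearity and~\eqref{eq:us}. It may
therefore be useful for differential-algebraic equations as well, given a compound
equation that is satisfied by the minors of their solutions.

\begin{thebibliography}{99}

\bibitem[Coppel(1965)]{Coppel1965}
W.~A. Coppel. \emph{Stability and Asymptotic Behavior of Differential Equations}.
D.~C. Heath, Boston, 1965.

\bibitem[Hartman(1948)]{Hartman1948}
P.~Hartman. On a theorem of Milloux. \emph{Amer. J. Math.}, 70:395--399, 1948.

\bibitem[Hatvani and Sz\'ekely(2006)]{Hatvani2006}
L.~Hatvani and L.~Sz\'ekely. On the existence of small solutions of linear systems
of difference equations with varying coefficients. \emph{J. Difference Equ.
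Appl.}, 12, 2006.

\bibitem[Horn and Johnson(2013)]{Horn2013}
R.~A. Horn and C.~R. Johnson. \emph{Matrix Analysis}. Cambridge University Press,
2nd edition, 2013.

\bibitem[Karsai et~al.(2000)]{Karsai2000}
J.~Karsai, J.~R. Graef, and M.~Y. Li. On the phase volume method for nonlinear
difference equations. \emph{Int. J. Differ. Equ. Appl.}, 1, 2000.

\bibitem[Lyubich and V\~u(1988)]{Lyubich1988}
Yu.~I. Lyubich and Q.~P. V\~u. Asymptotic stability of linear differential
equations in Banach spaces. \emph{Studia Math.}, 88:37--42, 1988.

\bibitem[Macki and Muldowney(1970)]{Macki1970}
J.~W. Macki and J.~S. Muldowney. The asymptotic behaviour of solutions to linear
systems of ordinary differential equations. \emph{Pacific J. Math.}, 33, 1970.

\bibitem[Muldowney(1981)]{Muldowney1981}
J.~S. Muldowney. On the dimension of the zero or infinity tending sets for linear
differential equations. \emph{Proc. Amer. Math. Soc.}, 83:705--709, 1981.

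\bibitem[Muldowney(1990)]{Muldowney1990}
J.~S. Muldowney. Compound matrices and ordinary differential equations.
\emph{Rocky Mountain J. Math.}, 20:857--872, 1990.

\bibitem[Ofir and Margaliot(2021)]{Ofir2021}
R.~Ofir and M.~Margaliot. The $k$-compound of a difference-algebraic system.
arXiv:2111.01419, 2021.

\bibitem[Peil and Peterson(1994)]{Peil1994}
T.~Peil and A.~Peterson. A theorem of Milloux for difference equations.
\emph{Rocky Mountain J. Math.}, 24, 1994.

\bibitem[Wu et~al.(2022)]{Wu2022}
C.~Wu, I.~Kanevskiy, and M.~Margaliot. $k$-contraction: Theory and applications.
\emph{Automatica}, 136:110048, 2022.

\end{thebibliography}

\end{document}
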